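# Regret Without Detours: A Short Proof for Private Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Inference-Time Pessimism (PrivITP) selects a language model's response by rejection sampling with noisy reward scores and a noisy threshold. Jain, Bhattad and Ray Chowdhury [1] showed that its regret is optimal up to a noise term. Their proof passes through four auxiliary policies and imports the regret theorem for the non-private algorithm. We give a one-page proof that needs neither. We apply a single pointwise inequality to the clipped, noisy score that the algorithm actually uses, and we locate the threshold with a Chernoff bound at two fixed points. The resulting bound has explicit constants, holds for all parameter values, and implies the original theorem. A separate short argument recovers the regret theorem for Private Best-of-N.

## 1 Introduction

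Inference-time alignment improves a frozen language model by drawing several responses and choosing among them with a learned reward model. Choosing the top score can exploit the reward model's errors. Huang et al. [2] showed that a $\chi^2$-regularized rejection sampler, InferenceTimePessimism, avoids this problem and attains the best possible order of regret, which they call the *skyline*.

The chosen response can also reveal the reward model's training data. Jain, Bhattad and Ray Chowdhury [1] address this with two noisy selection rules, Private Best-of-N (PrivBoN) and PrivITP. Their central theorem bounds the regret of PrivITP. Its proof starts from the guarantee of [2], then accounts in turn for threshold noise, score noise, truncation and finite sampling. We show that analyzing the noisy algorithm directly is much shorter.

This paper has two *contributions*.

**(1) Private Best-of-N** (Section 3). As a companion result, we derive the PrivBoN regret theorem from the Jensen and Cauchy–Schwarz inequalities, without passing through a limiting policy.

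**(2) Private Inference-Time Pessimism** (Section 4). Our main contribution is a direct proof of the PrivITP regret theorem at full strength. The cap on the acceptance probability merely clips the noisy score, and clipping can only move that score closer to the clean one. Noise and truncation can therefore both be treated as reward-model error. The complete proof is in Appendix C and is independent of (1).

Both algorithms are left unchanged. The privacy theorems of [1] are separate statements, which we neither use nor reprove.

## 2 Preliminaries

**Inference-time alignment.** Fix a prompt and omit it from the notation. Let $\pi_0$ be the base policy, $r^*:\mathcal Y\to[0,R]$ the true reward, and $r$ the reward model. Expectations of functions of a response are taken under $\pi_0$ unless indicated. For a comparator $\pi^*$ with density $p=d\pi^*/d\pi_0$, put

$$
J(\pi)=\mathbb E_{y\sim\pi}[r^*(y)],\qquad \mathrm{Reg}(\pi)=J(\pi^*)-J(\pi),
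$$

$$
C=\mathbb E[p^2]<\infty,\qquad \varepsilon^2=\mathbb E[(r-r^*)^2].
$$

In [1], the quantities $R,r,C,\varepsilon$ are written $R_{\max},\hat r_D,C^{\pi^*}(x),\varepsilon_{\rm RM}(x)$. We always have $C\ge1$ and $\mathrm{Reg}\le R$. Write $z_+=\max(z,0)$.

**Concentration.** We use the multiplicative Chernoff bound [3, Theorem 1.1]. If $\bar X$ is the average of $n$ i.i.d. variables in $[0,B]$ with mean $\mu$, then

$$
\Pr[\bar X\le\mu/2]\le e^{-n\mu/(8B)},\qquad \Pr[\bar X\ge2\mu]\le e^{-n\mu/(3B)}. \tag{1}
$$

## 3 PrivBoN: Private Best-of-N

PrivBoN draws $y_1,\dots,y_n$ independently from $\pi_0$, adds independent Gumbel noise of scale $\sigma>0$ to their scores, and returns the maximizer. By the Gumbel-max identity, it returns $y_i$ with probability proportional to $e^{r(y_i)/\sigma}$.

### 3.1 Regret guarantee

**Theorem 3.1 (PrivBoN regret).** *Suppose that $r-r^*\sim\mathcal N(0,\varepsilon^2)$ under $\pi_0$. For every $n\ge1$,*

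$$
\mathrm{Reg}(\pi_{\rm PrivBoN})\le
\underbrace{2\sigma\log C}_{\text{KL bias}}
+\underbrace{\varepsilon^2/\sigma}_{\text{overoptimization}}
+\underbrace{Re^{R/(2\sigma)}/\sqrt n}_{\text{finite sample}}.
$$

The proof is in Appendix B.

**Remark 3.2 (Comparison with the original bound).** For sufficiently large $n$, [1] states a bound of order

$$
\sigma C+\varepsilon^2/\sigma+\sqrt C\,\varepsilon+Re^{(R+\varepsilon\sqrt{\log n})/\sigma}/\sqrt n.
$$

Theorem 3.1 implies this term by term. It does not require the error to be independent of $r^*$.

## 4 Private Inference-Time Pessimism

**Algorithm.** Assume now that $r$ takes values in $[0,R]$. PrivITP has a regularization parameter $\beta>0$, noise scales $\sigma_X,\sigma_Z\ge0$, and a truncation parameter $L\ge0$. All draws below are independent.

> **Algorithm 1 (PrivITP [1]).**
>
> **Phase 1.** Draw $y_1,\dots,y_n\sim\pi_0$ and solve $\frac1n\sum_i(r(y_i)-\lambda)_+=\beta$ for $\lambda$. Draw $\zeta\sim\mathcal N(0,\sigma_X^2)$. Set $\tau=\lambda+\zeta$ and $K=R+\sigma_ZL-\tau$.
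>
> **Phase 2.** Repeat up to $n$ times: draw $y\sim\pi_0$ and $g\sim\mathcal N(0,\sigma_Z^2)$, and return $y$ with probability $\min\{(r(y)+g-\tau)_+/K,\,1\}$. If all trials reject, return a fresh draw from $\pi_0$.

In the notation of [1], $\tau=\tilde\lambda$ and $K=\beta M$. Our analysis permits any convention for the output when $K\le0$.

**Regret guarantee.** Set

$$
\sigma=\sigma_X+\sigma_Z,\qquad B=R+\sigma_ZL+3\beta .
$$

**Theorem 4.1 (PrivITP regret).** *For every $n\ge1$, $\beta>0$ and $\sigma_X,\sigma_Z,L\ge0$,*

$$
\mathrm{Reg}(\pi_{\rm PrivITP})\le
\underbrace{2\beta C}_{\chi^2\text{ bias}}
+\underbrace{\frac{3\varepsilon^2+4R\sigma}{\beta}}_{\text{overoptimization and noise}}
+\underbrace{3R\,e^{-n\beta/(6B)}}_{\text{finite sample}}. \tag{2}
$$

**Corollary 4.2 (The PrivITP regret theorem of [1]).** *If $L=O(\log n)$ and $n=\widetilde\Omega((R+\sigma_Z)/\beta)$, then*

$$
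\mathrm{Reg}(\pi_{\rm PrivITP})\lesssim
\beta C+\frac{\varepsilon^2+R\sigma}{\beta}+\sqrt C\,\varepsilon+\frac R{\sqrt n}. \tag{3}
$$

The statement in [1] also assumes $\beta\ge2\sigma_X$ and $n=\Omega\big(\frac R\beta\log\frac R{\beta\varepsilon}\big)$. Neither assumption is needed. Appendix C proves both results.

**Optimal regularization.** Taking $\beta=\sqrt{(\varepsilon^2+R\sigma)/C}$ bounds the first two terms of (2) by $6\sqrt{C(\varepsilon^2+R\sigma)}$. This is the skyline $\sqrt C\,\varepsilon$ with the noise inflation found in [1].

**Remark 4.3 (The non-private case).** Let $\sigma=0$, $0<\varepsilon\le1$ and $\beta<R$. Then $B\le4R$, so the last term of (2) is at most $3\beta$ once $n\ge24\frac R\beta\log\frac R{\beta\varepsilon}$. For $\beta\ge R$, the regret is trivially at most $\beta C$. Thus [2, Theorem 4.1], which is an input to the proof in [1], follows from ours.

**On the relationship to prior work.** The proof in [1] moves from the clean $\chi^2$-regularized policy to a threshold-shifted policy, a Gaussian-smoothed policy, and a truncated policy. It applies a policy comparison lemma three times, and it estimates the smoothing bias, the probability of truncation and the truncated mass. The theorem it imports from [2] rests in turn on a concentration bound that is uniform over thresholds [2, Lemma G.3].

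Our proof works with the exact law of the accepted response, so there are no policies to compare and no truncation error to estimate. Monotonicity replaces uniform concentration. That step also accounts for the gap between the empirical and population normalizers, which the perturbation argument of [1] treats as equal.

**Conclusion.** The regret bound for ReLU-weighted sampling needs only a score close to $r^*$ in mean square and a normalizer of order $\beta$. PrivITP's clipped, noisy score has both properties outside an event of small probability, so one argument covers the private and non-private algorithms.

## A Related work

*Best-of-N theory.* PrivBoN has the same output law as Soft Best-of-N. Verdun et al. [7] study its convergence to the tilted policy, and Aminian et al. [8] study its regret under an imperfect reward model. The first Jensen step in Appendix B is a form of the Gibbs (Donsker–Varadhan) variational inequality. Bounding selection bias by exponential moments in this way is familiar from Russo and Zou [9].

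*Pessimism through $\chi^2$-regularization.* The closest works are [1], which supplies the algorithms and the theorems reproved here, and [2], which introduced the sampler and analyzed it with an approximate normalizer. Absorbing reward error into a $\chi^2$ penalty by the AM–GM inequality is an idea from [4] and [2]. Step 3 of Appendix C is a pointwise version of it, and inequality (6) is the usual optimality condition for projection onto probability densities. Locating the root of a monotone estimating equation by testing two points is classical [5, Lemma 5.10]. Hsu, Lei and Chen [6] give a regret decomposition for general reweighting rules, without privacy noise. What we add is the application of the $\chi^2$ argument to the clipped score on the joint space of responses and noise, which removes the perturbation analysis.

## B Proofs for Private Best-of-N

### B.1 Proof of Theorem 3.1 (PrivBoN regret)

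Write $\langle f\rangle=\frac1n\sum_if(y_i)$, $\delta=r-r^*$ and $W=e^{r^*/(2\sigma)}$. Given the candidates, the expected true reward of the output is $V=\langle r^*e^{r/\sigma}\rangle/\langle e^{r/\sigma}\rangle$. Jensen's inequality, followed by Cauchy–Schwarz for $W=e^{r/(2\sigma)}e^{-\delta/(2\sigma)}$, gives

$$
e^{-V/\sigma}\le\frac{\langle e^{\delta/\sigma}\rangle}{\langle e^{r/\sigma}\rangle}
\le\frac{\langle e^{\delta/\sigma}\rangle\langle e^{-\delta/\sigma}\rangle}{\langle W\rangle^2}.
$$

Take logarithms and then expectations. Since $\mathbb E\log\langle e^{\pm\delta/\sigma}\rangle\le\log\mathbb Ee^{\pm\delta/\sigma}=\varepsilon^2/(2\sigma^2)$,

$$
J(\pi_{\rm PrivBoN})\ge2\sigma\,\mathbb E\log\langle W\rangle-\varepsilon^2/\sigma .
$$

We have $1\le W\le e^{R/(2\sigma)}$, and the logarithm is 1-Lipschitz on $[1,\infty)$. Hence

$$
\log\mathbb EW-\mathbb E\log\langle W\rangle
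\le\sqrt{\frac{\operatorname{Var}W}{n}}
\le\frac{e^{R/(2\sigma)}-1}{\sqrt n}
\le\frac{Re^{R/(2\sigma)}}{2\sigma\sqrt n}.
$$

Finally, Jensen and Cauchy–Schwarz give $e^{J(\pi^*)/(4\sigma)}\le\mathbb E[p\sqrt W]\le\sqrt{C\,\mathbb EW}$, that is,

$$
J(\pi^*)\le2\sigma\log C+2\sigma\log\mathbb EW .
$$

The last three displays prove the theorem. ∎

## C Proofs for Private Inference-Time Pessimism

### C.1 Proof of Theorem 4.1 (PrivITP regret)

**Step 1: Locating the threshold.** Let

$$
h(t)=\mathbb E(r-t)_+,\qquad \hat h(t)=\frac1n\sum_i(r(y_i)-t)_+.
$$

Both functions are continuous and non-increasing. Since $h(t)\ge-t$ and $h(R)=0$, there are deterministic points $-2\beta\le a<b$ with $h(a)=2\beta$ and $h(b)=\beta/2$. At both points the summands of $\hat h$ lie in $[0,B]$.

By (1), we have $\hat h(a)>\beta>\hat h(b)$ except with probability $2e^{-n\beta/(6B)}$. As $\hat h(\lambda)=\beta$, these inequalities force $a<\lambda<b$. Applying Markov's inequality to $|\zeta|+\sigma_Z$, we find that

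$$
G=\{a<\lambda<b,\ \ |\zeta|+\sigma_Z\le\beta/4\}
\quad\text{satisfies}\quad
\Pr[G^c]\le2e^{-n\beta/(6B)}+\frac{4\sigma}\beta. \tag{4}
$$

**Step 2: The accepted response.** Fix a Phase 1 outcome in $G$. In this step and the next, expectations are over the pair $(y,g)$ of one Phase 2 trial. Define

$$
s=\min\{r+g,\ R+\sigma_ZL\},\qquad v=(s-\tau)_+,\qquad Z=\mathbb Ev .
$$

Since $r\le R$, we have $|s-r|\le|g|$. Hence $|Z-h(\lambda)|\le\sigma_Z+|\zeta|\le\beta/4$. As $\beta/2\le h(\lambda)\le2\beta$, it follows that

$$
\sigma_Z\le\beta/4\le Z\le9\beta/4. \tag{5}
$$

We have $K>0$ because $s-\tau\le K$ and $Z>0$. We have $K\le B$ because $\tau\ge-9\beta/4$.

Given $(y,g)$, the acceptance probability is exactly $v/K$. So all $n$ trials reject with probability $(1-Z/K)^n\le e^{-n\beta/(4B)}$. The trials are i.i.d., so conditional on some trial accepting, the output has mean true reward $\mathbb E[vr^*]/Z$.

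**Step 3: Its regret.** Pointwise,

$$
(Zp-v)(s-\tau)\le(Zp-v)\,v. \tag{6}
$$

Indeed, the two sides agree when $s\ge\tau$. Otherwise $v=0$ and the left side is at most zero. Using $\mathbb E[Zp-v]=0$, then (6), then $uw\le(u+w)^2/4$, we obtain

$$
\begin{aligned}
J(\pi^*)-\frac{\mathbb E[vr^*]}Z
&=\frac1Z\,\mathbb E\big[(Zp-v)(r^*-\tau)\big]\\
&\le\frac1Z\,\mathbb E\big[(Zp-v)(v+r^*-s)\big]\\
&\le\frac1{4Z}\,\mathbb E\big[(Zp+r^*-s)^2\big].
\end{aligned}
$$

Now $(Zp+r^*-s)^2\le3\big(Z^2p^2+(r^*-r)^2+g^2\big)$. By (5) and $C\ge1$, the last line is therefore at most

$$
\frac34\Big(ZC+\frac{\varepsilon^2}Z+\frac{\sigma_Z^2}Z\Big)
\le\frac34\Big(\frac{9\beta C}4+\frac{4\varepsilon^2}\beta+\frac\beta4\Big)
\le2\beta C+\frac{3\varepsilon^2}\beta .
$$

If $G$ fails or every trial rejects, the loss is at most $R$. By (4) and Step 2, this happens with probability at most $4\sigma/\beta+3e^{-n\beta/(6B)}$. Adding the two contributions gives (2). ∎

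### C.2 Proof of Corollary 4.2

If $\beta\ge R$, then $\mathrm{Reg}\le R\le\beta C$. Otherwise $B\le4(R+\sigma_ZL)$, and the last term of (2) is at most $3R/\sqrt n$ whenever

$$
n\ge\frac{12(R+\sigma_ZL)}\beta\,\log n .
$$

For $L=O(\log n)$, this is the condition $n=\widetilde\Omega((R+\sigma_Z)/\beta)$. With the choice $L=\sqrt{3\log n}$ used in [1], it agrees with the explicit requirement in that proof up to an absolute constant. Hence (2) implies (3). ∎
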